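\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\def\P{{\mathbb P}}

\begin{document}

\title{Spherical symmetrization resistance in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Place a real random variable $X$ on a coordinate axis of $\R^d$. A spherical symmetrizer of $X$ is an independent random vector $Y$ for which the law of $Xe_1+Y$ is invariant under all orthogonal maps. For $d=1$ this is the usual notion of a symmetrizer. In that case Li recently proved that $Y$ has at least the variance and entropy of $X$ when $X$ is exponential, or when $X$ is geometric and $Y$ is integer-valued.

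We determine how much stronger this resistance becomes in higher dimensions. For exponential $X$, the total variance of $Y$ is at least $(d^2+d-1)\Var(X)$, and one explicit law uniquely minimizes the variance and the R\'enyi and Tsallis entropies of every order $0<\alpha<\infty$. For geometric $X$ and $d\ge2$, we express the least variance exactly as an infimum over two parameters. For arbitrary $X$ and $d\ge2$, we find the least variance up to an absolute constant factor, in terms of the first $d$ cumulants and one absolute moment. It is linear in $d$ for Gaussian laws and at least $d^{2-o(1)}$ for every other law. If the moment generating function exists and has no zeros in a disc of radius $\rho$ about the origin, the least variance is at most $(1+o(1))d^2/\rho^2$. Exponential and geometric laws attain this bound.
\end{abstract}

\maketitle

\section{Introduction}

Any real random variable can be made symmetric by independent noise with the same variance, since one may subtract an independent copy. Rotation invariance is more demanding. The group is now infinite, and one cannot add a copy of the variable for each of its elements. How much noise is needed to make the direction of a one-dimensional random variable disappear completely?

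Let $X$ be a real random variable. We call a random vector $Y$ in $\R^d$ a \textit{spherical symmetrizer} of $X$ if it is independent of $X$ and the law of
$$
Z=Xe_1+Y
$$
is invariant under the orthogonal group $O(d)$. Write $\Var(Y)=\E|Y-\E Y|^2$, with $\Var(Y)=\infty$ if $Y$ is not square integrable, and set
$$
\V_d(X)=\inf\{\Var(Y): Y\text{ is a spherical symmetrizer of $X$ in }\R^d\},
$$
where $\inf\emptyset=\infty$. Suppose that $d\ge2$ and $\Var(Y)<\infty$. Then $Z_2=Y_2$ is square integrable, hence so are $Z$ and $X$. Since $\E|Z|^2=d\,\E Z_1^2\ge d\,\Var(X)$, we get
\begin{equation}\label{eq:basic}
\Var(Y)=\E|Z|^2-\Var(X)\ge\Big(1-\frac1d\Big)\E|Z|^2\ge(d-1)\Var(X).
\end{equation}
For Gaussian $X$, Gaussian noise in the other coordinates attains this bound.

The case $d=1$ goes back to Kagan, Mallows, Shepp, Vanderbei and Vardi \cite{KMSVV99}, who showed that $\V_1(X)=\Var(X)$ for asymmetric Bernoulli variables. Pal \cite{Pal08} found a second proof. Madiman and Pollard \cite{MP26} proved the entropic analogue, considered symmetry under $x\mapsto-x$ in $\R^d$ and on groups, and conjectured that the exponential law is resistant. Li \cite{Li26} proved this for variance and for R\'enyi and Tsallis entropies, together with a sharp concentration bound, and did the same for integer-valued symmetrizers of geometric laws.

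For rotations, the closest published work we know is qualitative. Kudina \cite{Kud76} proved that, for $d\ge2$, a rotation invariant law with tails $O(\exp(-r^{2+\varepsilon}))$ has only rotation invariant convolution factors, up to translation.

Our first result treats the two laws of \cite{Li26} in every dimension. Let $c_d^{-1}=\int_{\R^d}e^{-|x|}dx$, and let $|A|$ denote the volume of a set $A$.

\begin{thm}[Exponential and geometric distributions]\label{thm:exact}\leavevmode
\begin{enumerate}
\item Let $d\ge1$ and $X\sim\mathrm{Exp}(\lambda)$. An independent vector $Y_*$ with density
$$
c_d\lambda^d\Big(1-\frac{y_1}{|y|}\Big)e^{-\lambda|y|}
$$
is a spherical symmetrizer of $X$. Every spherical symmetrizer $Y$ is absolutely continuous and satisfies, for $0<\alpha<\infty$,
$$
\Var(Y)\ge(d^2+d-1)\Var(X),\quad h_\alpha(Y)\ge h_\alpha(Y_*),\quad T_\alpha(Y)\ge T_\alpha(Y_*).
$$
Each of these is an equality exactly when $Y$ has the law of $Y_*$. Moreover, for every Borel set $A$ of finite volume,
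$$
\P(Y\in A)\le\max_{|B|=|A|}\P(Y_*\in B).
$$
\item Let $d\ge2$ and $\P(X=k)=pq^k$ for $k\ge0$, where $0<p<1$ and $q=1-p$. Put $n_{\gamma,\beta}(r)=\lceil r-\gamma\rceil+\mathbf 1_{\{\beta<r<1-\gamma\}}$. Then
\begin{equation}\label{eq:geo}
\V_d(X)=\inf_{0<\gamma\le\beta\le1}\frac{\int_0^\infty r^{d+1}q^{n_{\gamma,\beta}(r)}dr}{\int_0^\infty r^{d-1}q^{n_{\gamma,\beta}(r)}dr}-\frac q{p^2}.
\end{equation}
For fixed $q$, we have $\V_d(X)\sim d^2/\log^2q$ as $d\to\infty$.
\end{enumerate}
\end{thm}

Here $h_\alpha$ and $T_\alpha$ are the R\'enyi and Tsallis entropies. For $d=1$, the variable $Y_*$ has the law of $-X$, and part (1) recovers the exponential results of \cite{Li26}.

The proof starts from Li's inversion formulas. Applied in all directions, they give constraints on $Z$ that are familiar from differential privacy. After this reduction, the variance bound in (1) is a case of a theorem of Koufogiannis, Han and Pappas \cite[Theorem 8]{KHP15}; we include a short proof with the equality case. The densities in (2) are staircase densities \cite{GV12,KSW25} with one additional notch.

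The exponential law thus needs noise of order $d^2$, far more than \eqref{eq:basic} demands. Our main result gives the correct order for every law. If $\E|X|^{d+1}<\infty$, let $\kappa_k$ denote the cumulants of $X$ and set
$$
L_d(X)=\max\bigg\{\|X-\E X\|_{d+1},\ \ d\max_{2\le k\le d}\Big(\frac{|\kappa_k|}{d\cdot k!}\Big)^{1/k}\bigg\}.
$$
Otherwise set $L_d(X)=\infty$.

\begin{thm}[Arbitrary distributions]\label{thm:main}
There is an absolute constant $C$ such that, for every $d\ge2$ and every real random variable $X$,
$$
\frac1{288}L_d(X)^2\le\V_d(X)\le C\,L_d(X)^2.
$$
In particular, $X$ has a spherical symmetrizer of finite variance in $\R^d$ if and only if $\E|X|^{d+1}<\infty$.
\end{thm}

\begin{coro}[Gaussian gap]\label{cor:gap}
If $X$ is neither Gaussian nor constant, then $\V_d(X)/d^{2-\varepsilon}\to\infty$ as $d\to\infty$, for every $\varepsilon>0$.
\end{coro}

For the lower bound, we restrict the convolution identity to a plane. There a second moment in $\R^d$ becomes a $d$-th moment, and rotation invariance keeps the truncated moment generating function of $X$ from vanishing on a large disc. For the upper bound, we first add noise that matches $d$ Gaussian moments, and then remove the remaining error exactly.

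Finally, we show that exponential and geometric laws are asymptotically extremal. Let $\rho(X)\in[0,\infty]$ be the supremum of those $r\ge0$ for which $\E e^{r|X|}<\infty$ and $\E e^{zX}\ne0$ for all complex $|z|<r$.

\begin{thm}[High dimensions]\label{thm:limit}
For every real random variable $X$,
$$
\frac1{e^2\rho(X)^2}\le\limsup_{d\to\infty}\frac{\V_d(X)}{d^2}\le\frac1{\rho(X)^2}.
$$
\end{thm}

The two laws of Theorem \ref{thm:exact} have $\rho=\lambda$ and $\rho=\log(1/q)$, so both attain the upper bound. We do not determine the exact upper limit for general $X$.

\section{Exponential symmetrization}

We use the convention $\hat f(t)=\int e^{it\cdot x}f(x)dx$ and write $\varphi_X$ for the characteristic function of $X$. Throughout, $G$ is a standard Gaussian vector in $\R^d$, independent of everything else.

\begin{defn}[R\'enyi and Tsallis entropies]
If $Y$ has density $w$ on $\R^d$ and $\alpha\ne1$, then
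$$
h_\alpha(Y)=\frac{\log\int w^\alpha}{1-\alpha},\qquad T_\alpha(Y)=\frac{\int w^\alpha-1}{1-\alpha}.
$$
For $\alpha=1$, both equal $-\int w\log w$.
\end{defn}

By scaling, we take $\lambda=1$ in this section. Put $f_*(x)=c_de^{-|x|}$.

\begin{prop}[Inversion formula]\label{prop:inv}
Let $Y$ be a spherical symmetrizer of $X\sim\mathrm{Exp}(1)$. Then $Z$ has a positive radial density $f$ such that $\log f$ is $1$-Lipschitz, and $Y$ has density $f+\partial_1f$. Moreover, $\max f\le c_d$, with equality only if $f=f_*$. Conversely, $Y_*$ is a spherical symmetrizer, and for it $f=f_*$.
\end{prop}

\begin{proof}
As in \cite{Li26}, the identity $\varphi_Y(t)=(1-it_1)\varphi_Z(t)$ says that the laws satisfy
\begin{equation}\label{eq:inv}
\mu_Y=\mu_Z+\partial_1\mu_Z
\end{equation}
as distributions. The density of $Y_*$ is $f_*+\partial_1f_*$, which proves the converse.

Let $f_\varepsilon$ be the density of $Z+\varepsilon G$. By \eqref{eq:inv}, $f_\varepsilon+\partial_1f_\varepsilon\ge0$. Since $f_\varepsilon$ is radial, this holds with the derivative in any unit direction, so $|\nabla f_\varepsilon|\le f_\varepsilon$. Hence
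\begin{equation}\label{eq:lip}
f_\varepsilon(x)\ge f_\varepsilon(y)e^{-|x-y|}.
\end{equation}
Integrating in $x$ gives $f_\varepsilon\le c_d$, and so $|\nabla f_\varepsilon|\le c_d$. Along a sequence $\varepsilon\to0$, the functions $f_\varepsilon$ converge locally uniformly to a density $f$ of $Z$ that satisfies \eqref{eq:lip}. Then \eqref{eq:inv} gives the density of $Y$.

Being Lipschitz and integrable, $f$ attains its maximum. If $f(y)=c_d$, then $f\ge f_*(\cdot-y)$. Both sides have integral one, so they agree, and radial symmetry forces $y=0$.
\end{proof}

For a density $h$ and $t>0$, write $U_h(t)=\int(h-t)_+$.

\begin{lem}[Majorization]\label{lem:major}
In the setting of Proposition \ref{prop:inv}, let $w$ and $w_*$ be the densities of $Y$ and $Y_*$. Then $U_w\le U_{w_*}$. If $f\ne f_*$, the inequality is strict on an interval.
\end{lem}

\begin{proof}
We first compare $f$ and $f_*$. Let $m=\max f$, and let $r(t)$ be the radius of the ball with the same volume as $\{f>t\}$. For $0<s<t<m$, the set $\{f>s\}$ contains the $\log(t/s)$-neighbourhood of $\{f>t\}$. The Brunn--Minkowski inequality gives
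$$
r(s)\ge r(t)+\log(t/s).
$$
The corresponding radius for $f_*$ is $r_*(t)=\log_+(c_d/t)$. Thus $r-r_*$ is nonincreasing on $(0,m)$ and nonpositive on $[m,\infty)$. So $r^d-r_*^d$ changes sign at most once, from positive to negative. Its integral over $(0,\infty)$ is zero, and therefore its integral over $(t,\infty)$ is nonpositive. This says that $U_f(t)\le U_{f_*}(t)$.

Write $f(x)=g(|x|)$. For a unit vector $\theta$, we have $w(r\theta)=g(r)(1+s(r)\theta_1)$ with $s=g'/g\in[-1,1]$. Now let $\theta$ be uniform on the sphere. For $a>0$, the function $s\mapsto\E(a(1+s\theta_1)-t)_+$ is convex and even, so its maximum on $[-1,1]$ is attained at $s=-1$. In polar coordinates, we obtain
$$
U_w(t)\le\E\int\big((1-\theta_1)f-t\big)_+\le\E\int\big((1-\theta_1)f_*-t\big)_+=U_{w_*}(t).
$$
If $f\ne f_*$, then $w\le2m<2c_d=\|w_*\|_\infty$. Hence $U_w=0<U_{w_*}$ on $(2m,2c_d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(1)]
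\textbf{Variance.} The density of $|Z|$ relative to the gamma law of shape $d$ is $g(r)e^r/c_d$, which is nondecreasing. Chebyshev's association inequality gives $\E|Z|^2\ge d(d+1)$, with equality exactly when $g(r)e^r$ is constant. Now use $\Var(Y)=\E|Z|^2-1$.

\textbf{Entropies.} Tonelli's theorem gives
\begin{align*}
\int w^\alpha&=\alpha(\alpha-1)\int_0^\infty U_w(t)\,t^{\alpha-2}dt&&(\alpha>1),\\
\int w^\alpha&=\alpha(1-\alpha)\int_0^\infty(1-U_w(t))\,t^{\alpha-2}dt&&(0<\alpha<1),\\
\int w\log w&=1+\int_0^\infty\big(U_w(t)-\mathbf 1_{\{t<1\}}\big)\frac{dt}t.
\end{align*}
These quantities are finite for $w_*$. The inequalities and their equality cases follow from Lemma \ref{lem:major}.

\textbf{Concentration.} We may assume $|A|>0$. Choose $t>0$ so that $B=\{w_*>t\}$ has volume $|A|$. Then
$$
\P(Y\in A)\le U_w(t)+t|A|\le U_{w_*}(t)+t|B|=\P(Y_*\in B).
$$
This completes the proof.
\end{proof}

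\section{Geometric symmetrization}

Let $X$ be geometric and $d\ge2$. The inversion formula now reads
\begin{equation}\label{eq:inv-geo}
p\,\mu_Y=\mu_Z-q\,\mu_Z(\cdot-e_1).
\end{equation}
Call $r,r'>0$ \textit{adjacent} if $|r-r'|\le1\le r+r'$. This holds exactly when some $x\in\R^d$ has $|x|=r$ and $|x-e_1|=r'$. Call $n:(0,\infty)\to\mathbb Z$ \textit{admissible} if it is bounded below and $|n(r)-n(r')|\le1$ for all adjacent $r,r'$.

\begin{lem}\label{lem:stair}
The functions $n_{\gamma,\beta}$ with $0<\gamma\le\beta\le1$ are admissible. For every admissible $n$ and every $R>0$, there is a function $n_*$, equal to one of them plus a constant, such that outside a countable set
$$
n\ge n_*\ \text{ on }(0,R),\qquad n\le n_*\ \text{ on }(R,\infty).
$$
\end{lem}

\begin{proof}
The function $\lceil r-\gamma\rceil$ is admissible. Passing to $n_{\gamma,\beta}$ raises its value from $1$ to $2$ on $(\beta,1-\gamma)$. A radius adjacent to a point of this interval exceeds $\gamma$, so the value there is at least $1$. This proves the first claim.

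For the second claim, note the following consequence of admissibility.
\begin{itemize}
\item[($*$)] If $b\ge1$ and $n\le l$ on some interval $(b-\delta,b)$, then $n\le l+1$ on $(b,b+1)$.
\end{itemize}

\textbf{Case 1: $R\ge1$.} Let $m$ be the minimum of $n$ on $(R-1,R)$, and let $a$ be the supremum of the points of this interval where it is attained. Put $n_*(r)=m+\lceil r-a\rceil$. Up to a constant, this is $n_{\gamma,1}$ with $\gamma\equiv a$ modulo $1$.

By construction, $n\ge n_*$ on $(R-1,R)$. Since $n(r)\ge n(r+1)-1$ and $n_*(r)=n_*(r+1)-1$, this inequality extends to $(0,R)$ outside a finite set. Each $r\in(R,a+1)$ is adjacent to a point near $a$ where $n=m$, so $n(r)\le m+1=n_*(r)$. Repeated use of ($*$) covers the rest of $(R,\infty)$.

\textbf{Case 2: $R<1$.} Let $m$ be the minimum of $n$ on $(0,R)$, and let $\gamma$ be the supremum of the points of this interval where it is attained. Put $n_*=m+n_{\gamma,R}$. Then $n\ge n_*$ on $(0,R)$.

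Each $r\in(1-\gamma,1+\gamma)$ is adjacent to a point $r'\in(|1-r|,\gamma]$ with $n(r')=m$, so $n(r)\le m+1$. Each $r<1$ is adjacent to $1$, so $n(r)\le m+2$. Together with ($*$), these bounds give $n\le n_*$ on $(R,\infty)$ outside a countable set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}(2)]
Denote the infimum in \eqref{eq:geo} by $R^2$. By Lemma \ref{lem:stair}, the density $f$ proportional to $q^{n_{\gamma,\beta}(|x|)}$ satisfies $f(x)\ge qf(x-e_1)$ almost everywhere. So \eqref{eq:inv-geo} defines a spherical symmetrizer for which $Z$ has density $f$. By \eqref{eq:basic}, this shows that $R>0$ and $\V_d(X)\le R^2-q/p^2$.

Conversely, let $Y$ be a spherical symmetrizer of finite variance. We must show that $\E|Z|^2\ge R^2$, and it suffices to do so for $Y+\varepsilon G$. We may therefore assume that $Z$ has a bounded, positive, continuous density $g(|x|)$. By \eqref{eq:inv-geo}, $g(r)\ge qg(r')$ for all adjacent $r,r'$. Hence, for each $t\in[0,1)$, the function
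$$
n_t(r)=\lfloor\log_qg(r)+t\rfloor
$$
is admissible, and $q^{n_t}\le g/q$. With $n_*$ given by Lemma \ref{lem:stair} for $n_t$,
$$
\int_0^\infty(r^2-R^2)r^{d-1}q^{n_t(r)}dr\ge\int_0^\infty(r^2-R^2)r^{d-1}q^{n_*(r)}dr\ge0.
$$
Multiply by $q^{-t}$ and integrate over $t$. Since $\int_0^1q^{n_t(r)-t}dt=g(r)\int_0^1q^{-t}dt$, we get $\E|Z|^2\ge R^2$.

For the asymptotics, put $\lambda=\log(1/q)$. We have $r-1\le n_{\gamma,\beta}(r)\le r+2$. So, for each density in our family, the density of $|Z|$ is at most $q^{-3}$ times the gamma density of shape $d$ and rate $\lambda$. Thus $\E(|Z|-d/\lambda)^2\le q^{-3}d/\lambda^2$, uniformly in $\gamma$ and $\beta$. It follows that $R=d/\lambda+O(\sqrt d)$.
\end{proof}

\section{Symmetrization of arbitrary distributions}

The quantities $\V_d$, $L_d$ and $\rho$ do not change when $X$ is translated. We begin with the lower bound.

\begin{lem}[Restriction to a plane]\label{lem:plane}
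Let $d\ge2$ and $\E X=0$. Suppose that $X$ has a spherical symmetrizer with $\E|Z|^2<R^2<\infty$. Then $\|X\|_{d+1}\le R$, and there is a complex random variable $Y'$, independent of $X$, such that
$$
\|Y'\|_d\le R,\qquad\E(X+Y')^k=0\quad(1\le k\le d).
$$
\end{lem}

\begin{proof}
After adding $\varepsilon G$, we may assume that $Y$ has a bounded, positive, continuous density $w$. The density of $Z$ is then the continuous radial function
\begin{equation}\label{eq:conv}
g(|x|)=\E\,w(x-Xe_1),\qquad x\in\R^d.
\end{equation}
The integrals $I_k=\int_0^\infty r^kg(r)dr$ are finite for $0\le k\le d+1$. By the Cauchy--Schwarz inequality, the ratios $I_{k+1}/I_k$, $0\le k\le d$, are nondecreasing. The product of the last two is $I_{d+1}/I_{d-1}=\E|Z|^2\le R^2$, so all the earlier ones are at most $R$. Hence
\begin{equation}\label{eq:ratios}
I_{d+1}/I_0\le R^{d+1},\qquad I_{d+1}/I_1\le R^d.
\end{equation}

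For $j=1,2$, restrict \eqref{eq:conv} to the span of $e_1,\dots,e_j$. By Tonelli's theorem, the restrictions of $g(|x|)$ and $w$ have the same integral, which is finite and positive. After normalization, they are the densities of vectors $Z^{(j)}$ and $Y^{(j)}$ in $\R^j$, with $Z^{(j)}=Xe_1+Y^{(j)}$ and $Y^{(j)}$ independent of $X$. By \eqref{eq:ratios},
$$
\|Z^{(1)}\|_{d+1}\le R,\qquad\|Z^{(2)}\|_d\le R.
$$
All these variables are centered, so Jensen's inequality gives $\|X\|_{d+1}\le R$ and $\|Y^{(2)}\|_d\le R$. Identify $\R^2$ with $\mathbb C$ and take $Y'=Y^{(2)}$. The stated moments vanish because $Z^{(2)}$ is rotation invariant.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Let $Y$ be a spherical symmetrizer of finite variance. Center $X$, take any $R$ with $R^2>\E|Z|^2$, and apply Lemma \ref{lem:plane}. Set
$$
P(z)=\sum_{k=0}^d\frac{\E X^k}{k!}z^k,\qquad Q(z)=\sum_{k=0}^d\frac{\E(Y')^k}{k!}z^k.
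$$
The coefficient of $z^k$ in $PQ$ vanishes for $1\le k\le d$, and has modulus at most $(2R)^k/k!$ for $k>d$. On the disc $|z|\le r_0:=d/(12R)$, we therefore have
$$
|P(z)Q(z)-1|\le\sum_{k>d}\Big(\frac{ed}{6k}\Big)^k\le\frac14.
$$
So $\log P$ is analytic on this disc. It vanishes at $0$, its real part is at most $Rr_0=d/12$, and its $k$-th Taylor coefficient is $\kappa_k/k!$ for $k\le d$. Carath\'eodory's coefficient inequality gives
$$
\frac{|\kappa_k|}{k!}\,r_0^k\le2\max_{|z|=r_0}\mathrm{Re}\log P(z)\le d.
$$
With $\|X\|_{d+1}\le R$, this shows that $L_d(X)\le12R$. By \eqref{eq:basic}, we conclude that $\Var(Y)\ge\E|Z|^2/2\ge L_d(X)^2/288$.
\end{proof}

We turn to the upper bound. We may assume that $0<L_d(X)<\infty$, and after centering and scaling, that $L_d(X)=d$. Then
\begin{equation}\label{eq:norm}
\E X=0,\qquad\|X\|_{d+1}\le d,\qquad|\kappa_k|\le d\cdot k!\quad(2\le k\le d).
\end{equation}
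For the rest of this section, $n=d+1$ and $\sigma^2=80d$, and $C,C_1,C_2$ denote absolute constants.

\begin{lem}[Matching Gaussian moments]\label{lem:moments}
Under \eqref{eq:norm}, there is a real random variable $W$, independent of $X$, such that $\|W\|_n\le Cd$ and $X+W$ has the same first $d$ moments as $N(0,\sigma^2)$.
\end{lem}

\begin{proof}
Put $K(z)=\sum_{k=2}^d\kappa_kz^k/k!$, and define numbers $m_k$ by
$$
H(z)=\exp\big(\sigma^2z^2/2-K(z)\big)=\sum_{k\ge0}m_k\frac{z^k}{k!}.
$$
We claim that the Hankel matrix $(m_{i+j})_{0\le i,j\le d}$ is positive definite.

By the \textit{matrix} of a real power series in $z,w$, we mean the array of its coefficients of $z^iw^j$ for $0\le i,j\le d$. This matrix is positive semidefinite exactly when, modulo $z^{d+1}$ and $w^{d+1}$, the series is a finite sum of terms $P(z)P(w)$ with $P$ a real polynomial. This property is preserved by sums and products.

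The matrix of $H(z+w)$ is $(m_{i+j}/(i!\,j!))$. We have
\begin{equation}\label{eq:factor}
H(z+w)=H(z)H(w)\,\tau(16zw)\,e^{\Gamma(z,w)},
\end{equation}
where $\tau(x)=e^{5dx}(1-x)^d$ and
\begin{align*}
\Gamma(z,w)&=-d\log(1-16zw)-J(z,w),\\
J(z,w)&=K(z+w)-K(z)-K(w).
\end{align*}
The coefficients $J_{ij}$ vanish unless $i,j\ge1$, and $|J_{ij}|\le d\,2^{i+j}$ by \eqref{eq:norm}. Since $\sum_{i\ge1}i4^{-i}<1$, the Cauchy--Schwarz inequality gives
$$
\Big|\sum_{i,j}J_{ij}x_ix_j\Big|\le d\Big(\sum_{i=1}^d2^i|x_i|\Big)^2\le d\sum_{i=1}^d\frac{16^i}{i}x_i^2.
$$
The last expression is the quadratic form of $-d\log(1-16zw)$. Thus $\Gamma$ has a positive semidefinite matrix, and so does $e^\Gamma-1$.

The equation $(1-x)\tau'=(4d-5dx)\tau$ shows that the Taylor coefficients of $\tau$ satisfy
$$
(k+1)\tau_{k+1}=(4d+k)\tau_k-5d\,\tau_{k-1},\qquad\tau_{-1}=0,\quad\tau_0=1.
$$
If $k\le d-1$, $\tau_k>0$ and $\tau_k\ge2\tau_{k-1}$, then
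$$
(k+1)\tau_{k+1}\ge(3d/2+k)\tau_k\ge2(k+1)\tau_k.
$$
By induction, $\tau_0,\dots,\tau_d>0$. So $\tau(16zw)$ has a positive definite matrix, and hence so does $\tau(16zw)e^\Gamma$. Multiplication by $H(z)H(w)$ acts on this matrix as a congruence by an invertible triangular matrix. The claim now follows from \eqref{eq:factor}.

If $(m_{i+j})_{0\le i,j\le d}$ is positive definite, then $m_0,\dots,m_{2d}$ are the moments of a positive measure on $\R$; see \cite{Akh65}. As $m_0=1$, we may let $W$ have this law. The moment series of $X$ equals $e^{K(z)}$ modulo $z^{d+1}$, so $X+W$ has the required moments. Finally, $|H|\le e^{11d}$ on $|z|=1/2$. Cauchy's estimate gives $m_{2d}\le(2d)!\,4^de^{11d}$, and therefore $\|W\|_n\le\|W\|_{2d}\le Cd$.
\end{proof}

At low frequencies, $X+W$ differs from a Gaussian by a very small convolution factor.

\begin{lem}\label{lem:error}
There is an absolute constant $\varepsilon>0$ with the following property. For $X$ and $W$ as in Lemma \ref{lem:moments}, there are $0<\ell\le Cd$ and a real function $\eta$ on $\R$ such that
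\begin{equation}\label{eq:eta}
\int\eta=0,\qquad\int(1+|s|/\ell)^n|\eta(s)|\,ds\le8^{-n},
\end{equation}
and
\begin{equation}\label{eq:low}
\varphi_{X+W}(t)=e^{-\sigma^2t^2/2}\big(1+\hat\eta(t)\big)\quad\text{for }|t|\le\varepsilon.
\end{equation}
\end{lem}

\begin{proof}
We use a cutoff of Ehrenpreis type; compare \cite[Section 1.3]{Hor83}. Put $N=n+3$. Let $\chi$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with $N$ copies of the uniform density on $[-\frac1{2N},\frac1{2N}]$. Then $\chi$ is even, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. It is of class $C^{n+2}$, with $|\chi^{(j)}|\le(2N)^j$ for $j\le n+2$.

For $0<\varepsilon\le1$, define a real function $\omega_0$ by
$$
\hat\omega_0(t)=\chi(t)e^{\sigma^2\varepsilon^2t^2/2}.
$$
By Cauchy's estimate on unit discs, the $j$-th derivative of the exponential factor is bounded on $[-2,2]$ by $j!\,e^{360d}$. Leibniz's rule and Fourier inversion give
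$$
|s|^j|\omega_0(s)|\le(3N)^je^{360d}\qquad(0\le j\le n+2).
$$
Thus $|\omega_0(s)|\le2^{n+2}e^{360d}(1+|s|/(3N))^{-n-2}$.

Let $\Delta$ be the law of $X+W$ minus $N(0,\sigma^2)$. By the last bound and Lemma \ref{lem:moments}, there is $C_1\ge1$, not depending on $\varepsilon$, such that
$$
\|\omega_0\|_1\le C_1^n,\qquad\int|s|^n|\omega_0(s)|\,ds\le(C_1n)^n,\qquad\int|s|^nd|\Delta|(s)\le(C_1n)^n.
$$
Set $\omega(s)=\varepsilon\omega_0(\varepsilon s)$ and $\eta=\omega*\Delta$. Then $\int\eta=0$. Since $\hat\omega(t)=e^{\sigma^2t^2/2}$ for $|t|\le\varepsilon$, identity \eqref{eq:low} holds.

The function $\hat\omega$ is supported in $[-2\varepsilon,2\varepsilon]$, so Bernstein's inequality in $L^1$ gives $\|\omega^{(n)}\|_1\le(2\varepsilon)^n\|\omega\|_1$. The moments of $\Delta$ of orders $0,\dots,n-1$ vanish. By Taylor's formula with integral remainder,
$$
\|\eta\|_1\le\frac{\|\omega^{(n)}\|_1}{n!}\int|s|^nd|\Delta|(s)\le(2e\varepsilon C_1^2)^n.
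$$
Fix $\varepsilon=1/(32eC_1^2)$, so that $\|\eta\|_1\le16^{-n}$. With this choice,
$$
\int|s|^n|\eta|\le2^{n-1}\Big(\|\omega\|_1\int|s|^nd|\Delta|+2\int|s|^n|\omega|\Big)\le(C_2n)^n.
$$
Take $\ell=16C_2n$. Then \eqref{eq:eta} follows from $(1+x)^n\le2^{n-1}(1+x^n)$.
\end{proof}

The next lemma removes the factor $1+\hat\eta$ while keeping positivity. For a function $v$ on $\R^d$, write $(\eta*_1v)(x)=\int\eta(s)v(x-se_1)ds$.

\begin{lem}[Exact correction]\label{lem:correct}
If $\eta$ satisfies \eqref{eq:eta}, there are probability densities $u,v$ on $\R^d$ such that $u$ is radial and
$$
v+\eta*_1v=u,\qquad\int|x|^2u(x)\,dx\le2\ell^2.
$$
\end{lem}

\begin{proof}
By scaling, assume $\ell=1$. We first build a radial $u$ with $|\eta|*_1u\le u/2$, using the iteration of Rubio de Francia \cite{RdF84}. For integers $i,j\ge0$, set
$$
A_j=\{x:j\le|x|<j+1\},\qquad a_i=\int_{i\le|s|<i+1}|\eta(s)|\,ds.
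$$
On sequences $b=(b_j)_{j\ge0}$ with norm $\|b\|=\sum_j(j+1)^n|b_j|$, define
$$
(\mathcal Tb)_l=\sum_{i,j:\ |i-j|-1\le l\le i+j+1}a_ib_j.
$$
For $b\ge0$, the triangle inequality gives
\begin{equation}\label{eq:shell}
|\eta|*_1\sum_jb_j\mathbf 1_{A_j}\le\sum_l(\mathcal Tb)_l\mathbf 1_{A_l}.
\end{equation}
A pair $(i,j)$ contributes to at most $3(\min(i,j)+1)$ indices $l$, and each of them has $l+1\le2(\max(i,j)+1)$. Hence
$$
\|\mathcal T\|\le3\cdot2^n\sum_i(i+1)^na_i\le3\cdot4^{-n}\le\frac14.
$$
Let $\delta_0=(1,0,0,\dots)$ and $b=\sum_{m\ge0}(2\mathcal T)^m\delta_0$. Then $b\ge\delta_0$, $\mathcal Tb\le b/2$, and $\|b-\delta_0\|\le4\|\mathcal T\|\le1/d$.

Put $u_0=\sum_jb_j\mathbf 1_{A_j}$. Since $|A_j|\le d(j+1)^{d-1}|A_0|$, we have
$$
|A_0|\le\int u_0<\infty,\qquad\int|x|^2u_0\le|A_0|\big(1+d\|b-\delta_0\|\big)\le2|A_0|.
$$
So $u=u_0/\int u_0$ has second moment at most $2$, and $|\eta|*_1u\le u/2$ by \eqref{eq:shell}.

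Now define
$$
v=u+\sum_{m\ge1}(-\eta)^{*m}*_1u.
$$
The $m$-th term is bounded in modulus by $2^{-m}u$ and has integral zero. Therefore $v$ is a probability density, and $v+\eta*_1v=u$.
\end{proof}

It remains to remove the high frequencies. We use the following known construction; see \cite{EGR04}. For $a>0$, let $\psi_a$ be the positive, $L^2$-normalized first Dirichlet eigenfunction of the ball of radius $a/2$ in $\R^d$, extended by zero. Its eigenvalue is $\Lambda_a=4j_{d/2-1}^2/a^2$, where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. Since $j_\nu/\nu\to1$ \cite[Chapter XV]{Wat44},
\begin{equation}\label{eq:bessel}
\Lambda_a\le Cd^2/a^2,\qquad\Lambda_a\sim d^2/a^2\quad(d\to\infty).
\end{equation}
Let $F_a$ be the unitary Fourier transform of $\psi_a$, a real radial function. By Plancherel's theorem, $F_a^2$ is a probability density with second moment $\int|\nabla\psi_a|^2=\Lambda_a$. Its characteristic function vanishes for $|t|\ge a$.

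\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Assume \eqref{eq:norm}, and take $W,\varepsilon,\ell,\eta,u,v$ from Lemmas \ref{lem:moments}--\ref{lem:correct}. Let $U$, $V$ and $B$ have densities $u$, $v$ and $F_\varepsilon^2$, with all variables independent. Set
$$
Y=(W,\sigma G_2,\dots,\sigma G_d)+V+B.
$$
For $|t|\le\varepsilon$, identity \eqref{eq:low} gives
$$
\varphi_Z(t)=e^{-\sigma^2|t|^2/2}\big(1+\hat\eta(t_1)\big)\hat v(t)\varphi_B(t)=e^{-\sigma^2|t|^2/2}\hat u(t)\varphi_B(t).
$$
For $|t|>\varepsilon$, the first and last expressions both vanish. So $Z$ has the law of $\sigma G+U+B$, which is $O(d)$-invariant. Moreover,
$$
\Var(Y)\le\E|Z|^2\le80d^2+2\ell^2+\Lambda_\varepsilon\le Cd^2.
$$
Since $L_d(X)=d$, this is the required bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
If some absolute moment of $X$ is infinite, then $\V_d(X)=\infty$ for large $d$. Assume that all are finite. If only finitely many cumulants were nonzero, the moment series would converge everywhere, and $\varphi_X$ would be the exponential of a polynomial. By Marcinkiewicz's theorem \cite{Mar39}, such a polynomial has degree at most two, which is excluded. So $\kappa_k\ne0$ for arbitrarily large $k$. For each such $k\ge2$ and all $d\ge k$, Theorem \ref{thm:main} gives
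$$
\V_d(X)\ge\frac1{288}\Big(\frac{|\kappa_k|}{k!}\Big)^{2/k}d^{2-2/k}.
$$
Taking $k>2/\varepsilon$ finishes the proof.
\end{proof}

\begin{rmk}
A sum of $N\ge1$ independent standard exponentials has $\kappa_k=N(k-1)!$ and $\|X-N\|_{d+1}\le C(\sqrt{Nd}+d)$. So $\V_d(X)$ is of order $d(d+N)$, uniformly in $N$ and $d\ge2$. The Gaussian order $d\,\Var(X)$ is reached only when $N$ is at least of order $d$. A Poisson variable of mean one has $\kappa_k=1$, and $\|X-1\|_{d+1}$ is of order $d/\log d$. In this case $\V_d(X)$ is of order $d^2/\log^2d$. Thus Corollary \ref{cor:gap} cannot be strengthened to a quadratic lower bound.
\end{rmk}

\section{Symmetrization in high dimensions}

Write $M(z)=\E e^{zX}$. For $X\sim\mathrm{Exp}(1)$ we have $1/M(-z)=1+z$, so \eqref{eq:inv} applies the operator $1/M(-\partial_1)$ to the law of $Z$. We use the same operator for general $X$. It may have infinite order, so we need a density with control of all derivatives.

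\begin{lem}\label{lem:deriv}
Fix $0<a<A$. For each $d\ge2$, there is a smooth, bounded, radial probability density $u$ on $\R^d$ such that $\hat u(t)=0$ for $|t|\ge a$ and
$$
|\partial_1^ku|\le A^ku\quad(k\ge0),\qquad\int|x|^2u\le\Lambda_a+C_{a,A}\,d.
$$
Here $C_{a,A}$ depends only on $a$ and $A$.
\end{lem}

\begin{proof}
Put $b=A/2$ and $\psi=\psi_a$. Let $I=(i_1,\dots,i_k)$ range over all finite words in $\{1,\dots,d\}$, including the empty word. Write $|I|=k$, $\partial_I=\partial_{i_1}\cdots\partial_{i_k}$ and $\xi_I=\xi_{i_1}\cdots\xi_{i_k}$. Define
$$
\Phi(x)=\big(b^{-|I|}\partial_IF_a(x)\big)_I.
$$
The sum $\sum_Ib^{-2|I|}\xi_I^2=\sum_k(|\xi|/b)^{2k}$ is bounded on the support of $\psi$. Thus $\Phi$ is the Fourier transform of a bounded, compactly supported $\ell^2$-valued function, so it is smooth and bounded. The function $u_0=\|\Phi\|^2$ is radial, and $1\le\int u_0<\infty$. Its Fourier transform vanishes for $|t|\ge a$, because this is true of each summand $(\partial_IF_a)^2$.

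The coordinates of $b^{-j}\partial_1^j\Phi$ form a subfamily of the coordinates of $\Phi$. Hence $\|\partial_1^j\Phi\|\le b^j\|\Phi\|$ pointwise. By Leibniz's rule, $|\partial_1^ku_0|\le(2b)^ku_0=A^ku_0$.

For a real polynomial $P$, integration by parts on the ball gives
$$
\int|\nabla(P\psi)|^2=\Lambda_a\int P^2\psi^2+\int|\nabla P|^2\psi^2.
$$
Also, $\sum_{|I|=k}|\nabla\xi_I|^2=k(k+d-1)|\xi|^{2k-2}\le dk^2|\xi|^{2k-2}$. Taking $P=\xi_I$, summing over $I$ and using Plancherel's theorem, we obtain
$$
\int|x|^2u_0\le\Lambda_a\int u_0+d\sum_{k\ge1}k^2b^{-2k}(a/2)^{2k-2}.
$$
The series converges because $a/2<b$. Take $u=u_0/\int u_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\textbf{Upper bound.} We may assume $\rho(X)>0$. Fix $0<a<A<A'<\rho(X)$, and put $\Psi(z)=1/M(-z)$. For a power series $Q=\sum q_kz^k$, write $\|Q\|=\sum|q_k|A^k$. This norm is submultiplicative.

Choose $\delta>0$ with $2\delta<\min_{|z|\le A'}|\Psi(z)|$. Then $\Psi-2\delta$ has no zeros in $|z|<A'$ and is positive at $0$. So it has an analytic square root $S$ there, with real Taylor coefficients. Choose a Taylor polynomial $S_0$ of $S$ such that $Q=S^2-S_0^2$ has $\|Q\|\le\delta$. With $P=S_0^2+\delta$, we have
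\begin{equation}\label{eq:split}
\Psi=P+\delta+Q,
\end{equation}
and the polynomial $P$ is strictly positive on $\R$.

Let $\gamma_\sigma$ be the density of $\sigma G$. The formula for Hermite polynomials gives
$$
P(\partial_1)\gamma_\sigma(x)=P_\sigma(-x_1/\sigma^2)\,\gamma_\sigma(x),\qquad P_\sigma=\sum_{j\ge0}\frac{(-1)^jP^{(2j)}}{(2\sigma^2)^jj!}.
$$
The polynomial $P_\sigma$ has the degree of $P$, and converges to $P$ coefficientwise as $\sigma\to\infty$. Since $P(s)\ge c(1+|s|)^{\deg P}$ for some $c>0$, we can fix $\sigma$ so large that $P_\sigma>0$ on $\R$. This $\sigma$ does not depend on $d$.

Take $u$ from Lemma \ref{lem:deriv}, and set $f=\gamma_\sigma*u$ and $w=\Psi(\partial_1)f$. The series defining $w$ converges pointwise and in $L^1$, because $|\partial_1^kf|\le A^kf$. We have $|Q(\partial_1)u|\le\delta u$, so \eqref{eq:split} gives
$$
w=\big(P(\partial_1)\gamma_\sigma\big)*u+\gamma_\sigma*\big(\delta u+Q(\partial_1)u\big)\ge0.
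$$
For $|t|\le a$, we have $\hat w(t)=\Psi(-it_1)\hat f(t)=\hat f(t)/\varphi_X(t_1)$. For $|t|>a$, both $\hat w$ and $\hat f$ vanish. Thus $w$ is the density of a spherical symmetrizer, and $Z$ has density $f$. Consequently,
$$
\V_d(X)\le\Lambda_a+(\sigma^2+C_{a,A})\,d.
$$
By \eqref{eq:bessel}, $\limsup\V_d(X)/d^2\le a^{-2}$. Now let $a$ increase to $\rho(X)$.

\textbf{Lower bound.} Suppose that $\limsup\V_d(X)/d^2<s^2<\infty$, where $s>0$. Then $X$ has finite variance, and we center it. By \eqref{eq:basic}, Lemma \ref{lem:plane} applies with $R=sd$ for all large $d$. In particular, all moments of $X$ are finite.

Let $\sum\beta_kz^k$ be the formal reciprocal of $\sum\E X^kz^k/k!$. The vanishing moments in Lemma \ref{lem:plane} give $\beta_d=\E(Y')^d/d!$. For all large $d$, we therefore have
$$
\max\Big\{\frac{\E|X|^d}{d!},\ |\beta_d|\Big\}\le\frac{(sd)^d}{d!}\le(es)^d.
$$
Hence $\E e^{r|X|}<\infty$ for $r<1/(es)$, and $M$ has an analytic reciprocal on $|z|<1/(es)$. This means that $\rho(X)\ge1/(es)$, which gives the lower bound.
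\end{proof}

\end{document}
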